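# Secrecy Capacity of Two-Hop MIMO Amplify-and-Forward Wiretap Channels Above the Saturation Power or with an Isotropic Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the single-antenna two-hop wiretap channel, the secrecy capacity of Amplify and Forward (AF) relaying stops growing at a finite relay power. Its final value combines the two hops through a product of hyperbolic tangents. We ask whether this law binds every linear relay, including one that mixes antennas, mixes symbols over time, or jams with its own receiver noise. For Gaussian channels with any numbers of antennas, known channel matrices and no direct links, we prove that it does, mode by mode. This gives the secrecy capacity of linear relaying at and above an explicit saturation power, which is finite when the eavesdropper hears every direction that the destination hears. No smaller power reaches that value at any fixed block length. If the eavesdropper's channel or the destination's channel is isotropic, we obtain the capacity at every power as a scalar power allocation problem. Finally, if the two second-hop Gram matrices have no common eigenvector, time-shared pairing of modes is strictly suboptimal at every positive power below saturation.

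## I. Introduction

Information-theoretic security, which goes back to Shannon [1], requires an intercepted signal to reveal essentially nothing about the message. Wyner [2] and Csiszár and Körner [3] showed that channel noise can provide such protection without a key. The secrecy capacity of the Gaussian Multiple-Input Multiple-Output (MIMO) wiretap channel was found in [4]–[6]. Signaling along the Generalized Singular Value Decomposition (GSVD) of its two channel matrices is optimal in the limit of high power [4].

When a relay separates the source from the destination, the simplest processing at the relay is linear. Without an eavesdropper, the best relay matrix matches the singular modes of the two hops in order of strength [7], [8]. The proofs use matrix inequalities that bound one mutual information from above. They do not apply directly to a secrecy rate, which is a difference of two mutual informations, both affected by the forwarded noise.

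The single-antenna secrecy problem is solved. Bagherikaram and Plataniotis [9] found the optimal gain and noted that the relay may leave power unused. Mirzaee and Akhlaghi [10] gave the AF secrecy capacity in closed form, with a genie-aided converse. For multiple antennas, [9] proposed a design for a single-antenna destination by optimizing the relay's output covariance and noise covariance separately, although one relay matrix determines both. Combinations of the SVD and the GSVD give achievable rates in related relay models [11]–[13]. In [13], where the eavesdropper also hears the source, the optimal design is described as open.

Our starting point is the formula of [10]. Let $\mu-1$ be the first-hop signal-to-noise ratio, let $\alpha>\beta>0$ be the power gains from the relay to the destination and the eavesdropper, and put $\kappa=\alpha/\beta$. Once the relay power reaches $\sqrt{\mu/(\alpha\beta)}$, the half-duplex secrecy capacity is

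$$C=\log\frac{\sqrt{\mu\kappa}+1}{\sqrt\mu+\sqrt\kappa}.\tag{1}$$

This is symmetric in $\mu$ and $\kappa$. In terms of the first-hop capacity $C_{SR}=\frac12\log\mu$ and the limiting second-hop secrecy capacity $C_{RD}=\frac12\log\kappa$, it reads

$$\tanh\frac C2=\tanh\frac{C_{SR}}2\,\tanh\frac{C_{RD}}2.\tag{2}$$

The same product appears in Birkhoff's contraction theorem [14], in the form given by Cohen and Fausti [15]. Is (2), with the finite power that attains it, an accident of having only one gain to choose? Or does it limit every linear relay?

In this paper, we prove three results for the model without direct links.

1. The largest secrecy rate of linear relaying is a sum of terms (1), with an optimal allocation of source power. We also find the exact relay power needed to attain it (Theorem 1). Degradedness is not assumed.
2. If one of the second-hop channels is isotropic, sorted pairing of modes is optimal at every power (Theorem 2). This covers an unknown eavesdropper of bounded spectral norm, a model studied without a relay in [16].
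3. If the second-hop Gram matrices have no common eigenvector, time-shared pairing is strictly suboptimal at every positive power below saturation (Theorem 3).

The main tool is an identity that forces the off-diagonal entries at an optimum to vanish. We do not determine the capacity of general channels below saturation.

Section II describes the model, and Section III gives the main results. Section IV contains examples, and Section V concludes. Technical proofs are in the appendices.

Logarithms are natural. Bold letters denote matrices and vectors, $(\cdot)^H$ is the conjugate transpose, $\mathbf e_i$ is a coordinate vector, and $[\mathbf X,\mathbf Y]=\mathbf{XY}-\mathbf{YX}$. We write $\succeq$ and $\succ$ for the semidefinite and definite orders.

## II. System Model

### A. Linear Relaying

A source communicates with a destination through a half-duplex relay, and an eavesdropper listens to the relay. The signals are

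$$\mathbf y_r=\mathbf H_r\mathbf x_s+\mathbf z_r,\qquad \mathbf y_d=\mathbf H_d\mathbf W\mathbf y_r+\mathbf z_d,\qquad \mathbf y_e=\mathbf H_e\mathbf W\mathbf y_r+\mathbf z_e,\tag{3}$$

where the noises are independent and $\mathcal{CN}(0,\mathbf I)$. The channel matrices are fixed and known, and the relay matrix $\mathbf W$ need not be square. The source and relay have average power budgets $P_s>0$ and $P_r>0$. The source code is arbitrary. The error probability and the leakage per symbol must tend to zero.

Put $\mathbf A=\mathbf H_d^H\mathbf H_d$ and $\mathbf B=\mathbf H_e^H\mathbf H_e$. Directions heard by neither receiver only waste power, so we remove them and assume $\mathbf A+\mathbf B\succ0$.

For fixed $\mathbf W$, (3) is a Gaussian MIMO wiretap channel. Under an input covariance constraint $\mathbf S$, the secrecy capacity of such a channel is the maximum of $I(\mathbf x_s;\mathbf y_d)-I(\mathbf x_s;\mathbf y_e)$ over Gaussian inputs with covariance $\mathbf Q\preceq\mathbf S$ [6]. Both power constraints are monotone in $\mathbf Q$. With $\mathbf M=\mathbf I+\mathbf H_r\mathbf Q\mathbf H_r^H$, the AF secrecy capacity is therefore

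$$C_1=\max\{R(\mathbf M,\mathbf W):\ \mathbf Q\succeq0,\ \operatorname{tr}\mathbf Q\le P_s,\ \operatorname{tr}(\mathbf W\mathbf M\mathbf W^H)\le P_r\},\tag{4}$$

where $\mathbf T_d=\mathbf W^H\mathbf A\mathbf W$, $\mathbf T_e=\mathbf W^H\mathbf B\mathbf W$ and

$$R=\tfrac12\big[f(\mathbf T_d)-f(\mathbf T_e)\big],\qquad f(\mathbf T)=\log\frac{\det(\mathbf I+\mathbf M\mathbf T)}{\det(\mathbf I+\mathbf T)}.\tag{5}$$

The relay may also apply one matrix to each block of $n$ received vectors. The resulting capacity $C_n$ is $1/n$ times (4), evaluated for the matrices $\mathbf I_n\otimes\mathbf H$ and the budgets $nP_s,nP_r$. Clearly $C_n\ge C_1$. We put $C_\infty=\sup_nC_n$. Block-diagonal matrices show that $C_\infty$ includes time sharing among finitely many schemes under averaged budgets.

### B. Paired Schemes

Let $h_1\ge\dots\ge h_m>0$ be the nonzero squared singular values of $\mathbf H_r$, with unit singular vectors satisfying $\mathbf H_r\mathbf q_i=\sqrt{h_i}\,\mathbf u_i$.

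The spaces $\ker(\mathbf A-\kappa\mathbf B)$, including $\ker\mathbf B$ for $\kappa=\infty$, span the relay's transmit space. They are mutually orthogonal for both forms $\mathbf A$ and $\mathbf B$. In each, choose an orthonormal basis that diagonalizes the form $\mathbf A+\mathbf B$. This gives a basis of unit vectors $\mathbf v_1,\dots,\mathbf v_N$, in general not orthogonal, with

$$\mathbf v_i^H\mathbf A\mathbf v_i=\alpha_i,\qquad \mathbf v_i^H\mathbf B\mathbf v_i=\beta_i,\qquad \mathbf v_i^H\mathbf A\mathbf v_j=\mathbf v_i^H\mathbf B\mathbf v_j=0\quad(i\ne j).\tag{6}$$

Order them by decreasing $\kappa_i=\alpha_i/\beta_i$, breaking ties by decreasing $\alpha_i$. Let $N_+$ be the number of $\kappa_i>1$, and put $r=\min\{m,N_+\}$. If $r=0$, then $\mathbf H_r=0$ or $\mathbf A\preceq\mathbf B$, and the capacity is zero. We assume $r\ge1$.

A *paired scheme* assigns some first-hop modes to second-hop modes by a one-to-one map $\pi$ and uses

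$$\mathbf Q=\sum_ip_i\mathbf q_i\mathbf q_i^H,\qquad \mathbf W=\sum_i\sqrt{k_i/\mu_i}\;\mathbf v_{\pi(i)}\mathbf u_i^H,\qquad \mu_i=1+h_ip_i.\tag{7}$$

It is *sorted* if it uses only modes $i\le r$, with $\pi(i)=i$. A paired scheme consumes powers $\sum p_i$ and $\sum k_i$. Its rate is $\frac12\sum_i\log F(\mu_i,k_i;\alpha_{\pi(i)},\beta_{\pi(i)})$, where

$$F(\mu,k;\alpha,\beta)=\frac{(1+\alpha k)(\mu+\beta k)}{(1+\beta k)(\mu+\alpha k)}=1+\frac{(\alpha-\beta)(\mu-1)}{\alpha\beta k+\mu/k+\alpha+\beta\mu}\tag{8}$$

is the scalar objective of [10].

For $\mu>1$ and $\alpha>\beta>0$, the unique maximizer of (8) is $k=\sqrt{\mu/(\alpha\beta)}$. There $\frac12\log F$ equals

$$\psi(\mu,\kappa)=\log\frac{\sqrt{\mu\kappa}+1}{\sqrt\mu+\sqrt\kappa}=2\operatorname{artanh}\big(\tau(\mu)\tau(\kappa)\big),\qquad \tau(x)=\frac{\sqrt x-1}{\sqrt x+1}.\tag{9}$$

For $\beta=0$, the value $\psi(\mu,\infty)=\frac12\log\mu$ is approached as $k\to\infty$. For $\kappa>1$, the derivative

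$$\psi_\mu(\mu,\kappa)=\frac{\kappa-1}{2\sqrt\mu\,(\sqrt{\mu\kappa}+1)(\sqrt\mu+\sqrt\kappa)}\tag{10}$$

is positive and strictly decreasing in $\mu$. The power series of (9) shows that it is strictly increasing in $\kappa$.

## III. Secrecy Capacity of Channel

Subsection III.A treats arbitrary channels at and above saturation. Subsections III.B and III.C examine when pairing remains optimal at lower powers.

### A. Arbitrary Channels and the Saturation Power

Define

$$\bar C(P_s)=\max_{p_i\ge0,\ \sum p_i\le P_s}\ \sum_{i=1}^r\psi(1+h_ip_i,\kappa_i).\tag{11}$$

The objective is strictly concave and increasing, so there is a unique maximizer $\mathbf p^*$, and it uses all of $P_s$. Put $\mu_i^*=1+h_ip_i^*$. For some level $\eta>0$ we have $h_i\psi_\mu(\mu_i^*,\kappa_i)\le\eta$, with equality when $p_i^*>0$. By the monotonicity of (10), $\mu_i^*$ is nonincreasing in $i$. Let $K$ be the number of positive $p_i^*$, and define

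$$P^*=\sum_{i=1}^K\sqrt{\frac{\mu_i^*}{\alpha_i\beta_i}}.\tag{12}$$

This is finite exactly when $\mathbf B\succ0$.

**Theorem 1:** For the channel (3) and every finite block length $n$,

$$C_n\le\bar C(P_s),\qquad\text{with equality if and only if } P_r\ge P^*.$$

For $P_r\ge P^*$, the capacity is attained symbol by symbol with

$$\mathbf Q=\sum_{i=1}^Kp_i^*\mathbf q_i\mathbf q_i^H,\qquad \mathbf W=\sum_{i=1}^K(\alpha_i\beta_i\mu_i^*)^{-1/4}\,\mathbf v_i\mathbf u_i^H.\tag{13}$$

If $P^*=\infty$, then $C_n\to\bar C(P_s)$ as $P_r\to\infty$.

*Proof:* The $n$-fold channel repeats every mode $n$ times. By strict concavity, its optimal allocation repeats $\mathbf p^*$, so (11) and (12) are both multiplied by $n$. It therefore suffices to treat $n=1$ for arbitrary channel matrices. We prove achievability first and then the converse.

*1) The achievability of (11):* Scheme (13) is sorted and has $k_i=\sqrt{\mu_i^*/(\alpha_i\beta_i)}$. It consumes relay power $P^*$ and has rate $\bar C$ by (9). If some $\beta_i$ vanish, let the corresponding $k_i$ tend to infinity.

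*2) The converse:* The following lemma solves the relay problem when the constraint is a weighted sum of the powers delivered to the two receivers.

*Lemma 1:* Let $s,t\ge0$ and $\mathbf G=s\mathbf A+t\mathbf B\succ0$. Put

$$(\hat\alpha_i,\hat\beta_i)=\frac{(\alpha_i,\beta_i)}{s\alpha_i+t\beta_i}.$$

Let $\mathbf M\succeq\mathbf I$ be any matrix, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, the list being extended by ones. If $\operatorname{tr}(\mathbf G\mathbf W\mathbf M\mathbf W^H)\le P$, then

$$R(\mathbf M,\mathbf W)\le\max_{k_i\ge0,\ \sum k_i\le P}\ \frac12\sum_{i=1}^{N_+}\log F(\mu_i,k_i;\hat\alpha_i,\hat\beta_i).\tag{14}$$

*Proof:* See Appendices I and II.

For the source, we use the standard inequality for Hermitian matrices [17]

$$\operatorname{tr}(\mathbf X\mathbf Y)\ge\sum_i\lambda_i^\uparrow(\mathbf X)\,\lambda_i^\downarrow(\mathbf Y),\tag{15}$$

where the arrows give the order of the eigenvalues.

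*Claim 1:* If $\mathbf M=\mathbf I+\mathbf H_r\mathbf Q\mathbf H_r^H$, then $\mu_i=1$ for $i>m$, and the numbers $p_i=(\mu_i-1)/h_i$ satisfy $\sum_{i\le m}p_i\le\operatorname{tr}\mathbf Q$.

*Proof:* The matrix $\mathbf M-\mathbf I$ is supported on the span of the $\mathbf u_i$, and

$$\operatorname{tr}\mathbf Q\ge\sum_{i\le m}\mathbf q_i^H\mathbf Q\mathbf q_i=\sum_{i\le m}h_i^{-1}\mathbf u_i^H(\mathbf M-\mathbf I)\mathbf u_i.$$

Apply (15) on that span. ∎

Take $s=t=1$ and a sufficiently large $P$ in Lemma 1. By (9), every $\mathbf M\succeq\mathbf I$ and every $\mathbf W$ satisfy

$$R(\mathbf M,\mathbf W)\le\sum_{i=1}^{N_+}\psi(\mu_i,\kappa_i).\tag{16}$$

With Claim 1, this gives $C_1\le\bar C$. It remains to examine equality.

*Claim 2:* If $\operatorname{tr}\mathbf Q\le P_s$ and $R(\mathbf M,\mathbf W)=\bar C(P_s)$, then $P^*<\infty$ and $\operatorname{tr}(\mathbf W\mathbf M\mathbf W^H)\ge P^*$.

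*Proof:* See Appendix III.

The feasible set of (4) is compact. Claim 2 thus gives $C_1<\bar C$ for $P_r<P^*$, and Theorem 1 is proved. ∎

The bound also covers a relay that adds independent Gaussian artificial noise of any covariance. Such a relay is obtained by appending zero rows to $\mathbf H_r$, which changes neither (11) nor (12).

### B. Isotropic Channels at Every Power

**Theorem 2:** Suppose that $s\mathbf A+t\mathbf B=\mathbf I$ for some $s,t\ge0$. This holds, in particular, if either $\mathbf A$ or $\mathbf B$ is a positive multiple of $\mathbf I$. Then, for every $\mathbf H_r$, $P_s$ and $P_r$,

$$C_1=\max_{\substack{p_i\ge0,\ \sum p_i\le P_s\\ k_i\ge0,\ \sum k_i\le P_r}}\ \frac12\sum_{i=1}^r\log\frac{(1+\alpha_ik_i)(1+h_ip_i+\beta_ik_i)}{(1+\beta_ik_i)(1+h_ip_i+\alpha_ik_i)}.\tag{17}$$

Moreover, $C_\infty$ is the upper concave envelope of (17) in $(P_s,P_r)$.

*Proof:* Sorted schemes achieve (17). For the converse, apply Lemma 1 with $\mathbf G=\mathbf I$ and $P=P_r$. The $\mathbf v_i$ are unit vectors, so $s\alpha_i+t\beta_i=1$. Claim 1 then bounds (14) by (17).

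The $n$-fold channel satisfies the same hypothesis. Its optimal sorted scheme splits into $n$ one-symbol sorted schemes, possibly with unequal budgets. Hence $C_n$ is at most the concave envelope, which time sharing approaches. ∎

The allocation (17) has $2r$ scalar variables and need not be concave. For a single antenna at each node, it reduces to [10, Theorem 1].

Suppose next that the eavesdropper has any number of antennas, and that only the spectral-norm bound $\|\mathbf H_e\|^2\le\beta$ is known, with $\beta>0$. Each admissible eavesdropper can be simulated from the one with $\mathbf H_e=\sqrt\beta\,\mathbf I$: multiply its output by $\mathbf H_e/\sqrt\beta$ and add noise of covariance $\mathbf I-\mathbf H_e\mathbf H_e^H/\beta$. Thus (17), with $\beta_i=\beta$ and $\alpha_i$ the eigenvalues of $\mathbf A$, is also the AF secrecy capacity against this whole class.

### C. Pairing Below the Saturation Power

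Let $R_{\rm p}$ be the supremum of the rates obtained by time sharing among paired schemes, with arbitrary assignments, under the budgets $P_s,P_r$. Theorem 1 gives $R_{\rm p}=C_\infty$ for $P_r\ge P^*$. The next result shows that this range cannot be enlarged in general.

**Theorem 3:** If $\mathbf A$ and $\mathbf B$ have no common eigenvector, then $R_{\rm p}<C_\infty$ for every $0<P_r<P^*$.

*Proof:* See Appendix IV.

## IV. Numerical Results

The following values are exact evaluations of the formulas above.

*Example 1:* Let $(h_1,h_2)=(27/16,1)$, $P_s=209/27$, and

$$\mathbf H_e=\begin{pmatrix}1&-3/4\\0&5/4\end{pmatrix},\qquad \mathbf H_d=\operatorname{diag}(3,2)\,\mathbf H_e.$$

Then $\mathbf v_1=(1,0)^T$, $\mathbf v_2=(3/5,4/5)^T$, $(\alpha_1,\alpha_2)=(9,4)$ and $\beta_1=\beta_2=1$. The allocation $\mathbf p^*=(128/27,3)$ gives $(\mu_1^*,\mu_2^*)=(9,4)$ and $h_i\psi_\mu=3/80$ for both modes. Hence

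$$\bar C=\log\tfrac53+\log\tfrac54\approx0.734\text{ nats},\qquad P^*=2.$$

No linear relay benefits from power above 2. For comparison, decode and forward approaches $\log6\approx1.792$ nats as $P_r$ grows.

Since $\mathbf v_1^H\mathbf v_2\ne0$, Theorem 3 applies, and pairing is strictly suboptimal for $0<P_r<2$. Now take $\mathbf H_e=\mathbf I$ and $\mathbf H_d=\operatorname{diag}(3,2)$. All scalar parameters stay the same, but Theorem 2 makes time-shared pairing optimal at every power.

*Example 2:* Diagonal channels alone do not guarantee (17). Let $m=1$, $1+h_1P_s=9$, $P_r=1$, and

$$\mathbf A=\operatorname{diag}(3,27),\qquad\mathbf B=\operatorname{diag}(0,3).$$

Pairing gives at most $F=3$ on the first mode and at most $F=25/9$ on the second. Sending the same signal on both modes, with powers $8/9$ and $1/9$, gives effective gains $(\alpha,\beta)=(17/3,1/3)$ and $F=35/11>3$. Here $\mathbf I=\frac13\mathbf A-\frac83\mathbf B$, so the sign condition in Theorem 2 cannot be dropped.

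## V. Conclusion

The product law (2) extends, mode by mode, to every linear relay in the Gaussian two-hop wiretap channel without direct links. It gives the capacity at and above the saturation power (12), and this threshold is exact for each block length. Below saturation, pairing is optimal when one second-hop channel is isotropic. Time-shared pairing is strictly suboptimal there when the two Gram matrices share no eigenvector, and the capacity in that case remains undetermined.

## Appendix I: Stationarity Conditions

The differential of $f$ is $df=\operatorname{tr}(\mathbf E(\mathbf T)\,d\mathbf T)$, where

$$\mathbf E(\mathbf T)=(\mathbf M^{-1}+\mathbf T)^{-1}-(\mathbf I+\mathbf T)^{-1}\succeq0.\tag{18}$$

In particular, $f$ is nondecreasing in the semidefinite order.

Let $\nu\ge0$, and let $\mathbf W$ be a stationary point of

$$\mathcal L=f(\mathbf T_d)-f(\mathbf T_e)-\nu\operatorname{tr}\big(\mathbf M(s\mathbf T_d+t\mathbf T_e)\big).$$

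Then

$$\mathbf A\mathbf W\big(\mathbf E(\mathbf T_d)-\nu s\mathbf M\big)=\mathbf B\mathbf W\big(\mathbf E(\mathbf T_e)+\nu t\mathbf M\big).\tag{19}$$

Put $\mathbf V_d=(\mathbf I+\mathbf T_d)^{-1}$, $\mathbf V_e=(\mathbf I+\mathbf T_e)^{-1}$ and $\mathbf\Lambda=\mathbf V_e-\mathbf V_d$. For either subscript,

$$\mathbf T\mathbf E(\mathbf T)=\mathbf T(\mathbf I+\mathbf M\mathbf T)^{-1}\mathbf M-\mathbf I+\mathbf V.$$

Multiplying (19) on the left by $\mathbf W^H$ therefore gives $\mathbf\Theta\mathbf M=\mathbf\Lambda$, where

$$\mathbf\Theta=\mathbf T_d(\mathbf I+\mathbf M\mathbf T_d)^{-1}-\mathbf T_e(\mathbf I+\mathbf M\mathbf T_e)^{-1}-\nu(s\mathbf T_d+t\mathbf T_e).\tag{20}$$

The matrices $\mathbf\Theta$, $\mathbf M$ and $\mathbf\Lambda=\mathbf\Theta\mathbf M$ are all Hermitian, so they commute.

## Appendix II: Proof of Lemma 1

*Step 1: Reduction.* The case $P=0$ is trivial, so let $P>0$. Use the vectors $\mathbf v_i/\sqrt{s\alpha_i+t\beta_i}$ as transmit coordinates and an orthonormal eigenbasis of $\mathbf M$ as receive coordinates. Dropping the hats, we have $\mathbf A=\operatorname{diag}(\alpha_i)$, $\mathbf B=\operatorname{diag}(\beta_i)$ and $\mathbf G=\mathbf I$.

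We first enhance the channel, in the spirit of [6]. Whenever $\alpha_i\le\beta_i$, replace both by $1/(s+t)$, which lies between them. This preserves $\mathbf G$ and cannot lower $R$, by (18). These modes now have $F=1$, so the sum in (14) may be extended to all $i\le N$.

Both sides of (14) are continuous in $\mathbf M$, $P$ and the gains. We may therefore perturb $\mathbf M$, perturb the gains along $s\alpha_i+t\beta_i=1$, and enlarge $P$ slightly. It suffices to treat the case in which the eigenvalues of $\mathbf M$ are distinct and exceed 1, and the $\kappa_i$ are distinct and lie in $(1,\infty)$. In particular, $\mathbf A\succ\mathbf B\succ0$.

Let $\mathbf W$ maximize $R$ over the compact constraint set. If the constraint is active, its gradient $\mathbf W\mathbf M$ is nonzero. Thus $\mathbf W$ is stationary for $\mathcal L$ with some $\nu\ge0$. Also, the Hessian of $\mathcal L$ is nonpositive along every direction that leaves the power unchanged to first order.

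*Step 2: $\mathbf T_d$ and $\mathbf T_e$ are diagonal.* By Appendix I, $\mathbf\Theta$ and $\mathbf\Lambda$ commute with $\mathbf M$ and hence are diagonal. Since $\mathbf T_d\succeq\mathbf T_e$, we have $\mathbf\Lambda\succeq0$.

Put $\mathbf D=\mathbf M-\mathbf I=\operatorname{diag}(\delta_i)$ and, for either subscript, $\mathbf X=\mathbf D^{-1}+\mathbf I-\mathbf V\succ0$. From $\mathbf I+\mathbf M\mathbf T=\mathbf D\mathbf X(\mathbf I+\mathbf T)$ we obtain

$$\mathbf T(\mathbf I+\mathbf M\mathbf T)^{-1}=\mathbf D^{-1}-\mathbf D^{-1}\mathbf X^{-1}\mathbf D^{-1}.$$

The off-diagonal entries of (20) thus give

$$(\mathbf X_e^{-1}-\mathbf X_d^{-1})_{ij}=\nu\,\delta_i\delta_j\,(s\mathbf V_d^{-1}+t\mathbf V_e^{-1})_{ij},\qquad i\ne j.\tag{21}$$

For $\mathbf Y\succ0$, define

$$\gamma_i(\mathbf Y)=Y_{ii}(\mathbf Y^{-1})_{ii}-1=-\sum_{j\ne i}(\mathbf Y^{-1})_{ij}Y_{ji}=-\sum_{j\ne i}Y_{ij}(\mathbf Y^{-1})_{ji}.$$

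Since $\mathbf X_d=\mathbf X_e+\mathbf\Lambda$, the four matrices $\mathbf X_d,\mathbf X_e,-\mathbf V_d,-\mathbf V_e$ have the same off-diagonal entries. Multiply (21) by $(\mathbf X_d)_{ji}/\delta_i$ and sum over all pairs $i\ne j$. The result is the identity

$$\sum_i\frac{\gamma_i(\mathbf X_d)-\gamma_i(\mathbf X_e)}{\delta_i}=\nu\sum_j\delta_j\big[s\gamma_j(\mathbf V_d)+t\gamma_j(\mathbf V_e)\big].\tag{22}$$

Let $\mathbf Y_{(i)}$ be $\mathbf Y$ without row and column $i$, and let $\mathbf y_i$ be column $i$ without its diagonal entry. The Schur complement formula gives

$$\frac1{1+\gamma_i(\mathbf Y)}=1-\frac{\mathbf y_i^H\mathbf Y_{(i)}^{-1}\mathbf y_i}{Y_{ii}}.$$

Hence $\gamma_i\ge0$, and the right side of (22) is nonnegative. The same formula gives $\gamma_i(\mathbf X_d)\le\gamma_i(\mathbf X_e)$, strictly if $\Lambda_{ii}>0$ and column $i$ has a nonzero off-diagonal entry. By (22), no strict inequality can occur. Every column with $\Lambda_{ii}>0$ is therefore zero off the diagonal.

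If $\Lambda_{ii}=0$, put $\mathbf y=\mathbf V_d\mathbf e_i=\mathbf V_e\mathbf e_i$. Then $(\mathbf T_d-\mathbf T_e)\mathbf y=0$, and $\mathbf A\succ\mathbf B$ gives $\mathbf W\mathbf y=0$. Thus $\mathbf y=(\mathbf I+\mathbf T_d)\mathbf y=\mathbf e_i$. It follows that $\mathbf V_d$ and $\mathbf V_e$, and hence $\mathbf T_d$ and $\mathbf T_e$, are diagonal.

*Step 3: $\mathbf W$ is a pairing.* Column $i$ of (19) now reads $\xi_i\mathbf A\mathbf w_i=\zeta_i\mathbf B\mathbf w_i$, with $\zeta_i>0$. Each nonzero column $\mathbf w_i$ is an eigenvector of $\mathbf A^{-1}\mathbf B$, which is diagonal with distinct entries. It is therefore a multiple of a coordinate vector. Different nonzero columns use different coordinates, because $\mathbf T_d$ is diagonal.

*Step 4: The pairing preserves order.* Take two nonzero entries of $\mathbf W$, which we may assume positive. Temporarily label their rows and columns 1 and 2, and restrict all matrices to this direct summand. For a general $2\times2$ matrix $\mathbf W$, put $x_{ij}=|W_{ij}|^2$ and $x=|\det\mathbf W|^2$. Then

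$$\det(\mathbf I+\mathbf M\mathbf T_d)=1+\sum_{i,j}\alpha_i\mu_jx_{ij}+\alpha_1\alpha_2\mu_1\mu_2\,x,$$

and similarly for the other three determinants.

Regard $\mathcal L$ as a function of these five variables. Let $c_{ij}$ and $c$ be its partial derivatives at the maximizer. We have

$$c_{ij}=\omega_1\alpha_i\mu_j-\omega_2\alpha_i-\omega_3\beta_i\mu_j+\omega_4\beta_i,$$

where

$$\omega_1=\frac1{\det(\mathbf I+\mathbf M\mathbf T_d)}-\nu s,\qquad \omega_2=\frac1{\det(\mathbf I+\mathbf T_d)},$$

$$\omega_3=\frac1{\det(\mathbf I+\mathbf M\mathbf T_e)}+\nu t,\qquad \omega_4=\frac1{\det(\mathbf I+\mathbf T_e)}.$$

Both streams have $F>1$, which implies $\omega_1\omega_4<\omega_2\omega_3$.

Stationarity in the two diagonal entries gives $c_{11}=-cx_{22}$ and $c_{22}=-cx_{11}$. Now set $W_{12}=\epsilon y$ and $W_{21}=\epsilon z$, with $y,z$ real. The power is unchanged to first order, so the second-order condition gives

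$$c_{12}y^2+c_{21}z^2-2c\sqrt{x_{11}x_{22}}\,yz\le0\qquad\text{for all }y,z.$$

Thus $c_{12}c_{21}\ge c^2x_{11}x_{22}=c_{11}c_{22}$. Factoring the determinant yields

$$0\ge\det[c_{ij}]=(\alpha_1\beta_2-\alpha_2\beta_1)(\omega_1\omega_4-\omega_2\omega_3)(\mu_1-\mu_2).$$

Hence $(\kappa_1-\kappa_2)(\mu_1-\mu_2)\ge0$.

Return to the original labels. The active streams appear in the same order on both hops, so the $j$th stream uses an index at least $j$ on each hop. Move it to the pair $(j,j)$, keeping its power $k$. Along $s\alpha+t\beta=1$, raising $\kappa$ cannot lower $\alpha$ or raise $\beta$. For $\alpha\ge\beta$, the function $F$ is nondecreasing in $\mu$ and $\alpha$ and nonincreasing in $\beta$. The move cannot lower the rate, which proves (14). ∎

## Appendix III: Proof of Claim 2

By (16), Claim 1 and the uniqueness of $\mathbf p^*$, the eigenvalues of $\mathbf M$ are $\mu_1^*,\dots,\mu_K^*,1,\dots,1$. We omit the stars on the $\mu_i$. Equality holds in (16), so $\mathbf W$ maximizes $R(\mathbf M,\cdot)$ without any constraint. Appendix I applies with $\nu=0$. Choose an orthonormal basis in which $\mathbf M$, $\mathbf\Theta$ and $\mathbf\Lambda$ are diagonal, with the $\mu_i$ in decreasing order.

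Fix $i\le K$. Lowering $M_{ii}$ by a small $\epsilon>0$ lowers the right side of (16) by at least a positive constant times $\epsilon$. Since (16) holds for all $\mathbf M\succeq\mathbf I$ and is tight at $\epsilon=0$,

$$\Theta_{ii}=2\,\frac{\partial R}{\partial M_{ii}}>0,\qquad\text{and hence}\qquad\Lambda_{ii}>0.\tag{23}$$

We next show that coordinate $i$ decouples. Put $\mathbf\Gamma=\mathbf I-\mathbf M^{-1}$ and, for either subscript, $\mathbf Z=(\mathbf M^{-1}+\mathbf T)^{-1}=(\mathbf V^{-1}-\mathbf\Gamma)^{-1}$. By (20), $\mathbf Z_e-\mathbf Z_d=\mathbf M\mathbf\Theta\mathbf M$ is diagonal. With $\mathbf\Pi=\mathbf e_i\mathbf e_i^H$, it follows that

$$\mathbf\Omega:=[\mathbf\Pi,\mathbf V_d]=[\mathbf\Pi,\mathbf V_e],\qquad[\mathbf\Pi,\mathbf Z_d]=[\mathbf\Pi,\mathbf Z_e].$$

Also, $[\mathbf\Pi,\mathbf Z]=-\mathbf Z[\mathbf\Pi,\mathbf T]\mathbf Z$ and $[\mathbf\Pi,\mathbf V]=-\mathbf V[\mathbf\Pi,\mathbf T]\mathbf V$. Hence

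$$[\mathbf\Pi,\mathbf Z]=(\mathbf I-\mathbf V\mathbf\Gamma)^{-1}\,\mathbf\Omega\,(\mathbf I-\mathbf\Gamma\mathbf V)^{-1}.$$

Equating this expression for the two subscripts gives $\mathbf\Omega=\mathbf S\mathbf\Omega\mathbf S^H$, where

$$\mathbf S=(\mathbf I-\mathbf V_d\mathbf\Gamma)(\mathbf I-\mathbf V_e\mathbf\Gamma)^{-1}=\mathbf I+\mathbf\Lambda(\mathbf\Gamma+\mathbf\Gamma\mathbf Z_e\mathbf\Gamma).$$

The matrix $\mathbf\Gamma+\mathbf\Gamma\mathbf Z_e\mathbf\Gamma$ is positive definite on the first $K$ coordinates and zero elsewhere. By (23), $\mathbf S=\mathbf S_1\oplus\mathbf I$, where all eigenvalues of the $K\times K$ block $\mathbf S_1$ exceed 1. Let $l\to\infty$ in $\mathbf\Omega=\mathbf S^{-l}\mathbf\Omega(\mathbf S^{-l})^H$. The first $K$ rows of $\mathbf\Omega$ must vanish. Thus row $i$ of $\mathbf V_d$ and $\mathbf V_e$ is zero off the diagonal.

This holds for every $i\le K$. Consequently, $\mathbf T_d$ and $\mathbf T_e$ split into diagonal entries $a_i$ and $b_i$ for $i\le K$, and a remaining block. That block contributes no rate, since $\mathbf M=\mathbf I$ on it. By (23), $a_i>b_i$. Column $i$ of (19) reads

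$$\frac{\mathbf A\mathbf w_i}{(1+\mu_ia_i)(1+a_i)}=\frac{\mathbf B\mathbf w_i}{(1+\mu_ib_i)(1+b_i)}.$$

So $\mathbf A\mathbf w_i=\kappa_i'\mathbf B\mathbf w_i$ with $1<\kappa_i'<\infty$, and $a_i=\kappa_i'b_i>0$. The vectors $\mathbf w_1,\dots,\mathbf w_K$ are $\mathbf A$-orthogonal and hence independent. The $\kappa_i'$ are therefore drawn from the list of $\kappa_i$, respecting multiplicities. We obtain

$$\bar C=\frac12\sum_{i\le K}\log F(\mu_i,\mu_ib_i;\kappa_i',1)\le\sum_{i\le K}\psi(\mu_i,\kappa_i')\le\sum_{i\le K}\psi(\mu_i,\kappa_i)=\bar C.$$

The second inequality holds by rearrangement, since both $\psi$ and $\psi_\mu$ are strictly increasing in $\kappa$ for $\mu>1$. Equality in it forces $\kappa_i'=\kappa_i$, after permuting indices with equal $\mu_i$. In particular, $\kappa_1<\infty$ and $P^*<\infty$. Equality in the first forces $\mu_ib_i=\sqrt{\mu_i/\kappa_i}$.

With $\hat{\mathbf w}_i=\mathbf w_i/\sqrt{b_i}$, the relay power satisfies

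$$\operatorname{tr}(\mathbf W\mathbf M\mathbf W^H)\ge\sum_{i\le K}\sqrt{\mu_i/\kappa_i}\,\|\hat{\mathbf w}_i\|^2.\tag{24}$$

Within each space $\ker(\mathbf A-\kappa\mathbf B)$, express the $\hat{\mathbf w}_i$ in the basis $\mathbf v_j/\sqrt{\beta_j}$. Their coordinate vectors are orthonormal, and the squared Euclidean norm has matrix $\operatorname{diag}(1/\beta_j)$. In that space, the weights in (24) are nonincreasing, while $1/\beta_j$ is nondecreasing by our tie-breaking rule. Applying (15) in each space bounds (24) below by

$$\sum_{i\le K}\frac{\sqrt{\mu_i/\kappa_i}}{\beta_i}=P^*.\qquad∎$$

## Appendix IV: Proof of Theorem 3

We first show that $R_{\rm p}$ is attained. Let $g(p,k)$ be the best rate of one paired scheme with budgets $(p,k)$. It is continuous, and $0\le g\le\frac m2\log(1+h_1p)$. The distributions on $[0,\infty)^2$ with mean at most $(P_s,P_r)$ form a weakly compact set, over which $g$ is uniformly integrable. Hence some distribution maximizes $E[g]$. By Carathéodory's theorem, applied to $(p,k,g)$, it may be taken to have finite support. Fix such an optimal mixture.

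Next, $R_{\rm p}<\bar C(P_s)$. Indeed, $\bar C$ is strictly concave and increasing. Equality would force every component to have source budget $P_s$ and rate $\bar C(P_s)$. By Claim 2, each would then use relay power at least $P^*>P_r$, which is impossible. By the achievability part of Theorem 1, we may therefore fix a scheme $\mathcal S$ with source power $P_s$, finite relay power $P'$, and rate $R'>R_{\rm p}$.

Since $R_{\rm p}>0$, some component has a stream $i$ with $k_i>0$. Put $\mathbf v=\mathbf v_{\pi(i)}$. By (6), $\mathbf A\mathbf v$ and $\mathbf B\mathbf v$ are orthogonal to the hyperplane spanned by the other $\mathbf v_j$. If $\mathbf v$ were also orthogonal to it, $\mathbf v$ would be a common eigenvector. Hence $\rho=\mathbf v_j^H\mathbf v\ne0$ for some $j\ne\pi(i)$.

In this component, replace $\mathbf W$ by $\mathbf W-\epsilon\rho\,\mathbf v_j\mathbf u_i^H$. Its relay power changes by

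$$-2\epsilon\sqrt{\mu_ik_i}\,|\rho|^2+O(\epsilon^2).$$

By (6), the first-order changes of $\mathbf T_d$ and $\mathbf T_e$ are off-diagonal in an orthonormal basis extending the $\mathbf u_l$. The gradients (18) are diagonal in that basis, so the rate changes by only $O(\epsilon^2)$.

For some $c>0$ and all small $\epsilon>0$, the modified mixture thus uses relay power at most $P_r-c\epsilon$ and has rate at least $R_{\rm p}-O(\epsilon^2)$. Use $\mathcal S$ for a fraction $c\epsilon/P'$ of the time and the modified mixture otherwise. Both budgets are met, and

$$C_\infty\ge R_{\rm p}+\frac{c\epsilon}{P'}(R'-R_{\rm p})-O(\epsilon^2)>R_{\rm p}$$

for small $\epsilon$. ∎
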